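# Exact reconstruction of a multifractal cascade at a fixed noise level

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Mandelbrot cascade on $[0,1]$ is observed in Gaussian white noise whose level does not tend to zero. We show that its minimal Hölder exponent $h$ decides between two extreme behaviours. If $h\ge 1/2$, the law of the data is equivalent to that of pure noise. If $h<1/2$, the data determine the whole cascade exactly, through an explicit formula. This holds even when the singularities that rise above the noise carry none of the mass. For lognormal cascades the transition occurs at $\gamma=\sqrt2-1$, where the measure has dimension $0.914\ldots$

When $h<1/2$ and the cascade has finite variance, we prove that the optimal rate of reconstruction from $n$ samples is $n^{-v+o(1)}$, where
$$v=\Big(\frac12-h\Big)\min_{H\ge1/2}\frac{H-d(H)/2}{H-h}$$
and $d(H)$ is the singularity spectrum.

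*Keywords:* multiplicative cascades; singularity spectrum; exact recovery; leaders; optimal rate of convergence.
*Mathematics Subject Classification:* 62G05; 60G57; 60G30.

# 1 Introduction

Let $\mu$ be a Mandelbrot cascade on $[0,1]$ and let $X_t=\mu([0,t])$ be the associated cascade process. We observe $\mu$ in white noise of level $\varepsilon>0$. In integrated form, the data are
$$Y_t=X_t+\varepsilon B_t,\qquad t\in[0,1],\tag{1.1}$$
where $B$ is a Brownian motion independent of $X$. The level $\varepsilon$ is fixed and need not be small.

Gloter and Hoffmann [7] study the white noise model as $\varepsilon\to0$, with a continuous multifractal function $f$ in place of $\mu$. In dimension one and for $\pi$ large enough, they prove that the minimax rate in $L^\pi$ is, up to logarithms, $\varepsilon^2$ raised to the power
$$\min_H\frac{H+(1-d_f(H))/\pi}{2H+1},\tag{1.2}$$
where $d_f$ is the singularity spectrum of $f$. Their last example is $f=X$.

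Expression (1.2) has a pole at $H=-1/2$, the regularity of white noise. It plays no role in [7], where all exponents are positive. But the quantity modelled by a cascade, such as dissipated energy or traffic, is $\mu$ itself. Its exponents are those of $X$ minus one, and they may lie on both sides of $-1/2$. We ask: *how much of a multifractal can be reconstructed when its spectrum straddles the pole?*

## 1.1 Visible and invisible singularities

On an interval of length $2^{-j}$ and mass $2^{-jH}$, the noise has size $\varepsilon2^{-j/2}$. So only singularities with $H<1/2$ stand out from it. The smallest exponent that occurs is a number $h$, while the mass is carried by points of a larger exponent, $\dim\mu$.

This suggests three regimes. Nothing is visible if $h>1/2$, and all the mass is visible if $\dim\mu<1/2$. In between, one sees a set of exceptional points of $\mu$-measure zero. One would expect to detect the cascade there without being able to remove the noise.

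We show that the intermediate regime does not exist. The highest peak of $\mu$ inside a dyadic interval is the weight of that interval times an independent factor. These factors average out, so the peaks measure the mass that cannot be seen.

## 1.2 Earlier work

The closest result is due to Lev, Peled and Peres [12], who add Gaussian noise to the Fourier coefficients of a measure. They prove that measures of dimension less than $1/2$ can be recovered exactly, and that for $\alpha>1/2$ even detection fails over the class of measures of dimension at most $\alpha$. For cascades this gives recovery when $\dim\mu<1/2$. We obtain the necessary and sufficient condition $h<1/2$, which allows dimensions arbitrarily close to $1$.

Absolute continuity under random shifts of Gaussian measures is studied in [6, 16]. Without noise, a multiplicative chaos determines its underlying field [2, 18], and in a suitable sense so do the thick points [18]. The averaging in Theorem 3.1 is in the spirit of those results. To our knowledge, neither the threshold for (1.1) nor the rate of reconstruction from samples has been considered before.

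Our lower bounds use the truncated second moment method [9]; see also [12]. Our estimator borrows three ideas: leaders [10], thresholding by means of neighbouring coefficients [4], and removal of bias by adding noise and extrapolating [5].

## 1.3 Organisation and results of the paper

Section 2 collects facts about cascades. Theorem 3.1 gives the reconstruction formula, and Theorem 3.2 is its converse, critical case included. Theorems 3.3 and 3.4 give matching upper and lower bounds for sampled data, and Theorem 3.5 expresses the rate through the singularity spectrum. Examples are in Section 4, proofs in Section 5, and two auxiliary estimates in an appendix.

# 2 Cascades and multifractal formalism

## 2.1 Cascade processes

Let $\Lambda_j$ be the set of dyadic intervals $\lambda\subset[0,1]$ of length $2^{-j}$, and write $|\lambda|=j$ for the level. Let $\Lambda_k(\lambda)$ be the set of elements of $\Lambda_k$ contained in $\lambda$. The increment of a function $y$ over $\lambda$ is denoted by $y(\lambda)$.

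Let $(W_\lambda)_{|\lambda|\ge1}$ be independent copies of a generator $W$, and let $\mathcal F_j=\sigma(W_\lambda,\ |\lambda|\le j)$. Set
$$w_\lambda:=\prod_{\nu\supseteq\lambda,\ |\nu|\ge1}\frac{W_\nu}2,\qquad \tau(p):=p-1-\log_2\mathbb E W^p,$$
so that $\mathbb E\sum_{\lambda\in\Lambda_j}w_\lambda^p=2^{-j\tau(p)}$. The following is assumed throughout.

**Assumption 2.1.** *We have $W>0$, $\mathbb EW=1$ and $\mathbb EW^p<\infty$ for all real $p$. There is $p_W\in(1,\infty)$ such that $p_W\tau'(p_W)=\tau(p_W)$.*

Then $W$ is not constant and $\tau$ is strictly concave. Define
$$h:=\tau(p_W)/p_W=\tau'(p_W)=\max_{p>0}\tau(p)/p>0,\qquad q:=\min(p_W,2).$$
In the notation of [7, Section 4.6], $h=c_W=s_X(0)$. Since $\tau(1)=0$ and $\tau'>h$ on $(-\infty,p_W)$,
$$\tau(q)>(q-1)h.\tag{2.1}$$

**Proposition 2.2** (known results).

1. *([11]; [13, 15] for negative moments.) The measures with density $2^jw_\lambda$ on each $\lambda\in\Lambda_j$ converge almost surely to a measure $\mu$ without atoms. Its total mass $Z$ has mean one and all negative moments. For $p>1$, $\mathbb EZ^p<\infty$ if and only if $\tau(p)>0$.*
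2. *([11], applied to $W^{p_W}/\mathbb EW^{p_W}$.) The mean-one martingale $V_j:=\sum_{\lambda\in\Lambda_j}(2^{jh}w_\lambda)^{p_W}$ tends to $0$ almost surely.*
3. *([8, Theorem 1.2].) $\log\big(2^{kh}\max_{\lambda\in\Lambda_k}w_\lambda\big)/\log k\to-3/(2p_W)$ in probability.*

The restriction of $\mu$ to $\lambda$ is $w_\lambda$ times a rescaled copy of $\mu$, built from the variables $W_\nu$ with $\nu\subsetneq\lambda$. We write $Z_\lambda$ for the mass of this copy, so that $\mu(\lambda)=w_\lambda Z_\lambda$.

## 2.2 Singularity spectrum and largest increments

Let
$$d(H):=\inf_{p\in\mathbb R}\{pH-\tau(p)\}$$
when this is nonnegative, and $d(H):=-\infty$ otherwise. This is the Hausdorff dimension of the set of points where $\mu$ has local exponent $H$ [1, 15]. Only the formula is used in the proofs. The next lemma is proved in Section 6.1.

**Lemma 2.3.** *Let $M_k:=\max_{\lambda\in\Lambda_k}\mu(\lambda)$. For all $k\ge0$ and $s>0$,*
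$$\mathbb E\sum_{\lambda\in\Lambda_k}\mu(\lambda)^{p_W}\lesssim2^{-khp_W},\qquad \mathbb EM_k\gtrsim(k+1)^{-2}2^{-kh},\qquad \mathbb EM_k^{-s}\le C_s^{1+\sqrt k}\,2^{khs},$$
*with constants that do not depend on $k$.*

# 3 Main results

The error of an estimator $\widehat X$ is
$$\mathcal E(\widehat X):=\big(\mathbb E\|\widehat X-X\|_{L^2}^2\big)^{1/2},$$
where the expectation is over both the cascade and the noise.

## 3.1 All or nothing

For a continuous function $y$ on $[0,1]$, set
$$S_iy(t):=\sum_{\lambda\in\Lambda_i,\ \lambda\subset[0,t]}\ \max_{\nu\in\Lambda_{i^2}(\lambda)}|y(\nu)|.$$

**Theorem 3.1.** *Almost surely, the following holds for every function $g$ that is Hölder continuous of some order $\beta>h$. If $y=X+g$, then*
$$\bar X:=\lim_{i\to\infty}\frac{S_iy}{S_iy(1)}\ \text{ exists uniformly on }[0,1],\qquad X=\bar X\cdot\lim_{i\to\infty}\frac{S_iy(1)}{S_i\bar X(1)}.\tag{3.1}$$
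*In particular, if $h<1/2$, then for every $\varepsilon>0$ the process $X$ is almost surely a function of $Y$, and the laws of $Y$ and $\varepsilon B$ are mutually singular.*

Formula (3.1) uses neither $\varepsilon$ nor the law of $W$, and the perturbation $g$ may depend on $X$.

**Theorem 3.2.** *Assume $h\ge1/2$.*

1. *For every $\varepsilon>0$, the laws of $Y$ and $\varepsilon B$ are equivalent.*
2. *An event of $\sigma(X)$ that coincides almost surely with an event of $\sigma(Y)$ has probability $0$ or $1$.*
3. *There is $c>0$, depending only on the law of $W$, such that $c\,\varepsilon\le\inf_{\widehat X}\mathcal E(\widehat X)\le\varepsilon$ for all $\varepsilon\le1$. The infimum is over all measurable functions of $Y$.*

## 3.2 An expansion in leaders

In the rest of Section 3, $h<1/2$ and we observe only the sample $(Y_{k/n})_{k\le n}$, with $n=2^J\to\infty$. Equivalently, we observe
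$$\mathbf y=\mathbf x+\sigma\xi,\qquad \mathbf x=(\mu(\nu))_{\nu\in\Lambda_J},\qquad\sigma=\varepsilon n^{-1/2},$$
where $\xi$ is a standard Gaussian vector.

Fix $\eta\in(0,1)$ and put $K=\max(4,\log_2\mathbb EW^4)$. Choose an even integer $\kappa\ge\max(p_W,1/\eta)$, an integer $L\ge1+3/\eta$, and an integer $m$ with $r:=2^m\ge(K+6)/\eta$. Let $I=J-m$.

For $x\in\mathbb R^{\Lambda_J}$, let $\|x\|$ be its $\ell^\kappa$ norm, and $\|x\|_\nu$ the $\ell^\kappa$ norm of its coordinates inside $\nu$. For $|\lambda|=j\le I$, define the smoothed leader
$$N_\lambda(x):=\Big(\sum_{\nu\in\Lambda_{j+m}(\lambda)}\|x\|_\nu^{-1}\Big)^{-1},$$
with value $0$ if one of the norms vanishes. Put $a_j:=2^j\,\mathbb EN_\lambda(\mathbf x)$ and $A_\lambda:=N_\lambda(\mathbf x)/a_j$. By homogeneity, $\mathbb E[A_\lambda\mid\mathcal F_j]=w_\lambda$. Writing $\lambda_-,\lambda_+$ for the halves of $\lambda$, set
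$$D_\lambda:=A_{\lambda_-}+A_{\lambda_+}-A_\lambda\ \ (j<I),\qquad D_\lambda:=\mu(\lambda)-A_\lambda\ \ (j=I).$$

Let $t\in[0,1]$ be a multiple of $2^{-I}$. Let $\mathcal P_t$ be the set of maximal dyadic intervals of level at least $1$ contained in $[0,t]$; it has at most $I+1$ elements. Telescoping gives
$$X_t=\sum_{\lambda\in\mathcal P_t}A_\lambda+\sum_{1\le|\lambda|\le I,\ \lambda\subset[0,t]}D_\lambda.\tag{3.2}$$

**The threshold algorithm.** Let $\mathbb E'$ denote integration over an auxiliary standard Gaussian vector $\xi'$, and set
$$\widehat A_\lambda:=\frac1{a_j}\sum_{l=1}^L(-1)^{l-1}\binom Ll\,\mathbb E'N_\lambda\big(\mathbf y+\sigma\sqrt{l^2-1}\,\xi'\big).$$
Define $\widehat D_\lambda$ like $D_\lambda$, with $\widehat A$ in place of $A$ and $Y(\lambda)$ in place of $\mu(\lambda)$. A coefficient is kept or discarded according to the *sibling* $\lambda'$ of $\lambda$:
$$\chi_\lambda:=1\{\widehat A_{\lambda'}>n^{3\eta}\sigma_j\},\qquad\sigma_j:=\sigma2^{(J-j)h}.$$
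For multiples $t$ of $2^{-I}$, let
$$\widehat X^\eta_t:=\sum_{\lambda\in\mathcal P_t}\widehat A_\lambda+\sum_{1\le|\lambda|\le I,\ \lambda\subset[0,t]}\chi_\lambda\widehat D_\lambda,$$
and extend $\widehat X^\eta$ to a right-continuous step function.

## 3.3 Upper bound

The function $\tau(p)+(2-p)h$ increases on $[0,1]$ from $2h-1<0$ to $h>0$. So the equation
$$\tau(p)=(p-2)h$$
has a unique solution $p^\star$ in $(0,1)$. Define
$$v:=\tfrac12\max_{0\le p\le p^\star}\{\tau(p)+1-p/2\}.\tag{3.3}$$
On $[0,p^\star]$ the quantity in braces is at most $(2-p)(1/2-h)$, with equality at $p^\star$. Hence $0<v\le1/2-h$.

**Theorem 3.3.** *If $h<1/2$ and $\mathbb EW^2<2$, then $\mathcal E(\widehat X^\eta)\le n^{-v+4\eta+o(1)}$.*

## 3.4 Lower bound

**Theorem 3.4.** *If $h<1/2$, then $\inf_{\widehat X}\mathcal E(\widehat X)\ge n^{-v-o(1)}$, where the infimum is over all functions of the sample.*

## 3.5 The optimal rate and the singularity spectrum

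**Theorem 3.5.** *If $h<1/2$ and $\mathbb EW^2<2$, the smallest error achievable from the sample is $n^{-v+o(1)}$, and*
$$v=\Big(\frac12-h\Big)\min_{H\ge1/2}\frac{H-d(H)/2}{H-h}.\tag{3.4}$$
*The minimum is attained at $H^\star=\max\{\tau'(p^\star),1/2\}$. If $\tau'(p^\star)\ge1/2$, then $v=(1/2-h)(1-p^\star/2)$. Otherwise $v=(1-d(1/2))/2$.*

**Remark 3.6.** Formula (3.4) can be read as follows. An interval of level $j$ and mass $2^{-jH}$ contains a sampling cell of mass about $2^{-jH-(J-j)h}$. This peak sinks into the noise when $j(H-h)=J(1/2-h)$. At that level, $2^{jd(H)}$ intervals contribute independent errors of size $2^{-jH}$. In (1.2) the pole sits at the regularity of the noise; in (3.4) it sits at the minimal regularity of the signal.

**Remark 3.7.** The condition $\mathbb EW^2<2$ says that $X_1$ has finite variance. We do not know whether Theorem 3.4 is sharp without it. Unlike (3.1), the estimator $\widehat X^\eta$ uses $\varepsilon$ and the law of $W$.

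# 4 Examples and applications

## 4.1 Lognormal cascades

Let $\log W$ be Gaussian with variance $\gamma^2\log2$, where $0<\gamma<\sqrt2$. Then
$$\tau(p)=(p-1)(1-\gamma^2p/2),\qquad h=(1-\gamma/\sqrt2)^2,\qquad\dim\mu=\tau'(1)=1-\gamma^2/2.$$

**Corollary 4.1.** *Exact reconstruction is possible if and only if $\gamma>\gamma_c:=\sqrt2-1$. For $\gamma_c<\gamma<1$, the optimal exponent is*
$$v=\frac{(\gamma-\gamma_c)(1-\gamma\gamma_c)(1+\gamma)}{2\sqrt2\,\gamma}.$$

Indeed, in this range $p^\star=\sqrt2(1-\gamma_c/\gamma)$ and $\tau'(p^\star)>\tau'(1)>1/2$. The dimension criterion of [12] requires $\gamma>1$. The intermittency exponent reported for turbulence, $\gamma^2=0.25\pm0.05$ [17], lies between $\gamma_c^2\approx0.17$ and $1$.

## 4.2 Cascades of almost full dimension

Let $W$ equal $b$ with probability $b^{-2}/2$, and otherwise the constant that makes $\mathbb EW=1$. As $b\to\infty$, we have $\tau'(1)\to1$, $\mathbb EW^2\to3/2$ and $\tau'(2)\to-\infty$. For large $b$, therefore, $p_W$ exists and lies in $(1,2)$, so $h<1-1/p_W<1/2$. Theorems 3.1 and 3.5 thus cover measures of dimension arbitrarily close to $1$.

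## 4.3 Comparison with thresholding and Besov domains

Suppose $h<1/2<\tau'(1)$. For $p>1$ close to $1$,
$$\mathbb E\sum_{\nu\in\Lambda_J}\mu(\nu)1\{\mu(\nu)>\sigma\}\lesssim n^{(p-1)/2-\tau(p)}\to0.$$
An oracle that keeps exactly the increments above the noise level therefore returns the zero function in the limit, whereas (3.1) returns $X$.

Exact recovery is also impossible over a Besov domain of [7], since two signals that differ by an element of $L^2$ give equivalent laws. Theorem 3.1 rests on the dependence between scales, which the scaling function alone does not record.

# 5 Proofs

## 5.1 Proof of Theorem 3.1

Put $b_i=\mathbb EM_{i^2-i}$. For $\lambda\in\Lambda_i$, write $\max_{\nu\in\Lambda_{i^2}(\lambda)}\mu(\nu)=w_\lambda M^{(\lambda)}$ and $U_\lambda=M^{(\lambda)}/b_i-Z_\lambda$. The $U_\lambda$ are independent, centred and independent of $\mathcal F_i$. Lemma 2.3 gives $\mathbb E|U_\lambda|^q\lesssim i^8$.

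For independent centred variables and $1<q\le2$, the $q$-th absolute moment of a sum is at most twice the sum of the $q$-th absolute moments [19]. Combined with Doob's inequality, conditionally on $\mathcal F_i$, this gives
$$\mathbb E\sup_t\Big|\frac{S_iX(t)}{b_i}-\sum_{\lambda\in\Lambda_i,\ \lambda\subset[0,t]}\mu(\lambda)\Big|^q\lesssim i^8\,\mathbb E\sum_{\lambda\in\Lambda_i}w_\lambda^q=i^82^{-i\tau(q)}.$$
This is summable by (2.1). Since $X$ is continuous, almost surely $S_iX/b_i\to X$ uniformly. We work on this event, intersected with $\{X_1>0\}$.

If $g$ is Hölder of order $\beta>h$, Lemma 2.3 gives
$$\|S_i(X+g)-S_iX\|_\infty/b_i\le C_g\,2^i\,i^4\,2^{-(\beta-h)i^2}\to0.$$
So $S_iy/b_i\to X$ uniformly. It follows that $\bar X=X/X_1$ and $S_i\bar X(1)/b_i\to1$, which proves (3.1).

The same convergence shows that $X$ is not Hölder of any order $\beta>h$, since otherwise we could take $g=-X$. If $h<\beta<1/2$, then almost surely $\varepsilon B$ is Hölder of order $\beta$ and $Y$ is not. The last assertions follow. $\square$

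## 5.2 Proof of Theorem 3.2

**Preliminaries.** The next three statements hold for every value of $h$, and will also give Theorem 3.4. Put $\bar h=\min(h,1/2)$, and extend the notation of Section 3.2 by $\sigma_j:=\sigma2^{(J-j)\bar h}$.

Let $\mathsf E(k,\theta)$ be the experiment in which one observes
$$\theta2^{k\bar h}\mu(\nu)+\xi_\nu,\qquad\nu\in\Lambda_k.$$
For $\lambda\in\Lambda_j$ and given $w_\lambda$, the coordinates of $\mathbf y/\sigma$ inside $\lambda$ form the experiment $\mathsf E(J-j,w_\lambda/\sigma_j)$ for the cascade attached to $\lambda$.

Let $Q$ be the law of $\xi$, and $\ell_\mu$ the likelihood ratio with respect to $Q$, given $\mu$. In this section primes denote an independent copy of the cascade. We have
$$\mathbb E_Q[\ell_\mu\ell_{\mu'}]=e^{O},\qquad O:=\theta^22^{2k\bar h}\sum_{\nu\in\Lambda_k}\mu(\nu)\mu'(\nu)\ge0.$$

**Lemma 5.1.** *There is $C$ such that, for all $k\ge0$ and $\theta>0$, some event $G$ depending only on the cascade satisfies*
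$$\mathbb P(G^c)\le C\theta^{p_W},\qquad\mathbb E[e^O1_G1_{G'}]\le e^{4\theta^2}.$$

*Proof.* By (2.1), we can fix $\delta\in(0,1/2]$ with
$$1+4\delta\le2^{2\tau(q)-2(q-1)\bar h}.\tag{5.1}$$
Let $G$ be the event that $\theta2^{|\lambda|\bar h}w_\lambda\le\sqrt{\delta/2}$ for all $|\lambda|\le k$, and that $\theta2^{k\bar h}\mu(\nu)\le\sqrt{\delta/2}$ for all $\nu\in\Lambda_k$. Since $\bar h\le h$, the maximal inequality for $(V_j)$ and the first bound of Lemma 2.3 give $\mathbb P(G^c)\le C\theta^{p_W}$.

Set
$$u_\lambda=2\theta^22^{-k(1-2\bar h)}2^{|\lambda|}w_\lambda w'_\lambda,\qquad\delta_j=\delta2^{-(k-j)(1-2\bar h)}\le\delta.$$
Then $O=\frac12\sum_{\nu\in\Lambda_k}u_\nu Z_\nu Z'_\nu$. On $G\cap G'$, we have $u_\lambda\le\delta_{|\lambda|}$ for $|\lambda|\le k$, and $u_\nu Z_\nu Z'_\nu\le\delta$ for $\nu\in\Lambda_k$. Passing from an interval to one of its halves multiplies $u_\lambda$ by an independent copy of $U=WW'/2$, and
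$$2\,\mathbb EU=1,\qquad2\,\mathbb EU^q=2^{q-1-2\tau(q)}.$$

Let $\phi_j(u)=\exp(u+\delta_j^{1-q}u^q)$. For $0\le u\le\delta_j$, the exponent is at most $2u\le1$, and $u^2\le\delta\,\delta_j^{1-q}u^q$. Since $e^z\le1+z+z^2$ on $[0,1]$,
$$\phi_j(u)\le1+u+(1+4\delta)\delta_j^{1-q}u^q\qquad(0\le u\le\delta_j).$$
Hence, for every $u\ge0$, (5.1) gives
$$\big(\mathbb E[\phi_j(uU);\,uU\le\delta_j]\big)^2\le\exp\big(u+(1+4\delta)2^{q-1-2\tau(q)}\delta_j^{1-q}u^q\big)\le\phi_{j-1}(u).$$
Therefore
$$\Pi_j:=1\{u_\lambda\le\delta_{|\lambda|}\text{ for all }|\lambda|\le j\}\prod_{\lambda\in\Lambda_j}\phi_j(u_\lambda),\qquad0\le j\le k,$$
is a supermartingale, with $\Pi_0\le\exp(2u_{[0,1]})\le e^{4\theta^2}$.

Finally, $e^{z/2}\le1+z$ on $[0,1]$, so $\mathbb E[e^{uZZ'/2};\,uZZ'\le\delta]\le1+u\le\phi_k(u)$. Conditioning on the first $k$ levels of both cascades gives $\mathbb E[e^O1_G1_{G'}]\le\mathbb E\,\Pi_k\le e^{4\theta^2}$. $\square$

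**Lemma 5.2.** *There are $\theta_0\in(0,1]$ and $c_0>0$ such that, for all $k$ and $\theta\le\theta_0$, every estimator $\widehat Z$ in $\mathsf E(k,\theta)$ satisfies $\mathbb E(\widehat Z-Z)^2\ge c_0$.*

*Proof.* The variable $Z$ is not constant, since otherwise two independent copies of $W$ would sum to $2$. Choose $z_1<z_2$ such that $E_1=\{Z\le z_1\}$ and $E_2=\{Z\ge z_2\}$ have positive probability.

Let $f_i=\mathbb E[\ell_\mu1_{E_i\cap G}]$, a function of the observation. Under $Q$, its mean is $\mathbb P(E_i\cap G)$. Since $O\ge0$, its variance is
$$\mathbb E[(e^O-1)1_{E_i\cap G}1_{E_i'\cap G'}]\le e^{4\theta^2}-\mathbb P(G)^2.$$
So $f_i\to\mathbb P(E_i)$ in $L^2(Q)$ as $\theta\to0$, uniformly in $k$. Comparing $\widehat Z$ with $(z_1+z_2)/2$ gives
$$\mathbb E(\widehat Z-Z)^2\ge\tfrac14(z_2-z_1)^2\,\mathbb E_Q\min(f_1,f_2),$$
which proves the lemma. $\square$

Call a random family $\mathcal C$ of non-overlapping dyadic intervals of $[0,1/2]$, of levels at most $J$, *hidden* if:

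- the event $\{\lambda\in\mathcal C\}$ depends only on $(W_\nu)_{\nu\supseteq\lambda}$;
- $w_\lambda\le\theta_0\sigma_{|\lambda|}$ for every $\lambda\in\mathcal C$.

**Proposition 5.3.** *If $\mathcal C$ is hidden and $t\ge1/2$, every function $\widehat X_t$ of the sample satisfies*
$$\mathbb E(\widehat X_t-X_t)^2\ge c_0\,\mathbb E\sum_{\lambda\in\mathcal C}w_\lambda^2.$$

*Proof.* Reveal to the statistician $\mathcal C$ and every $W_\nu$ such that $\nu$ is not strictly contained in an element of $\mathcal C$. The event that $\mathcal C$ equals a given family does not involve the variables strictly below that family. So, given the revealed information, the cascades attached to the $\lambda\in\mathcal C$ are independent copies of $\mu$. Moreover, $X_t$ is a known quantity plus $\sum_{\lambda\in\mathcal C}w_\lambda Z_\lambda$.

These cascades are observed through independent experiments $\mathsf E(J-|\lambda|,w_\lambda/\sigma_{|\lambda|})$, and the remaining data are independent of them. The posterior variances of the $w_\lambda Z_\lambda$ therefore add up. By Lemma 5.2, each has conditional expectation at least $c_0w_\lambda^2$. $\square$

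We now assume $h\ge1/2$, so that $\sigma_j=\varepsilon2^{-j/2}$ does not depend on $J$. Let $P_Y$ and $P_0$ be the laws of $Y$ and $\varepsilon B$.

**Step 1: Absolute continuity.** Fix $j$, and let $A$ be a set of paths determined by the increments at some level $J\ge j$. Given $\mathcal F_j$, apply Lemma 5.1 in each $\lambda\in\Lambda_j$ with $\theta=w_\lambda/\sigma_j$. The union bound, independence and the Cauchy–Schwarz inequality give
$$\mathbb P(Y\in A\mid\mathcal F_j)\le C\varepsilon^{-p_W}V_j+P_0(A)^{1/2}\exp\Big(2\sum_{\lambda\in\Lambda_j}w_\lambda^2/\sigma_j^2\Big).$$
This bound does not involve $J$, so it extends to all Borel sets by the monotone class theorem. If $P_0(A)=0$, we get $P_Y(A)\le\mathbb E\min(1,C\varepsilon^{-p_W}V_j)$, which tends to $0$ by Proposition 2.2. Thus $P_Y\ll P_0$.

**Step 2: Parts 1 and 2.** A Borel set that is invariant, up to $P_0$-null sets, under each Cameron–Martin translation has $P_0$-measure $0$ or $1$ [3, Section 2.5]. Given $X$, such a translation $g$ preserves the null sets of the law of $Y$. Hence it preserves the null sets of $P_Y$. The set $\{dP_Y/dP_0>0\}$ is therefore invariant, and so has full $P_0$-measure. This is part 1.

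If $1\{X\in E\}=1\{Y\in A\}$ almost surely, conditioning on $X$ shows that also $1\{X\in E\}=1\{Y+g\in A\}$ almost surely. By part 1, $A$ is invariant up to $P_0$-null sets, and part 2 follows.

**Step 3: Part 3.** For the upper bound, take $\widehat X=Y$. For the lower bound, let $\mathcal C$ consist of the maximal dyadic $\lambda\subset[0,1/2]$ with $|\lambda|\le J$ and $w_\lambda<\theta_0\sigma_{|\lambda|}$. This family is hidden.

The process $\Sigma_j=-\log(2^{j/2}w_{[0,2^{-j}]})$ is a random walk whose steps have finite variance and mean $\frac12\log2-\mathbb E\log W>0$. Let $T$ be the first time it exceeds $b=-\log(\theta_0\varepsilon)\ge0$. Then
$$\mathbb E\sum_{\lambda\in\mathcal C}w_\lambda^2=\tfrac12\mathbb E[e^{-2\Sigma_T};\,T\le J]\ \xrightarrow[J\to\infty]{}\ \tfrac12\theta_0^2\varepsilon^2\,\mathbb Ee^{-2(\Sigma_T-b)}.$$
Lorden's inequality [14] states that $\mathbb E(\Sigma_T-b)\le\mathbb E[(\Sigma_1^+)^2]/\mathbb E\Sigma_1$ for all $b\ge0$. By Jensen's inequality, the limit is at least a constant times $\varepsilon^2$.

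Since $1/2\le h<1-1/p_W$, we have $p_W>2$, so $X_t\in L^2$. Its conditional expectation given the sample therefore converges in $L^2$ to $\mathbb E[X_t\mid Y]$. Let $J\to\infty$ in Proposition 5.3 and integrate over $t\in[1/2,1]$. $\square$

## 5.3 Proof of Theorem 3.3

Write $a\lessapprox b$ if $a\le n^{o(1)}b$, with a deterministic factor that is uniform in $\lambda$. Put $\rho_j=n^\eta\sigma_j$, and note that $\rho_j\lesssim n$.

**Step 1: Moments of the leaders.** Let $|\lambda|=j\le I$ and $k=I-j$. The ratio $N_\lambda(\mathbf x)/w_\lambda$ is independent of $\mathcal F_j$ and has mean $a_j$. It lies between $\mathcal M/r$ and $\mathcal M$, where
$$\mathcal M=\min_{\nu\in\Lambda_{j+m}(\lambda)}\frac{w_\nu}{w_\lambda}\mathcal N_\nu,\qquad\mathcal N_\nu=\|\mathbf x\|_\nu/w_\nu.$$
The $r$ variables $\mathcal N_\nu$ are independent of each other and of $\mathcal F_{j+m}$. Each has the law of the $\ell^\kappa$ norm of $(\mu(e))_{e\in\Lambda_k}$, which lies between $M_k$ and the $\ell^{p_W}$ norm.

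Bound $\mathcal M^r$ by the product of the $r$ terms, and $\mathcal M^{-s}$ by the sum of their negative powers. Lemma 2.3 gives $\mathbb E\mathcal M^r\lesssim2^{-khr}$, and $\mathbb E\mathcal M^{-s}\lessapprox2^{khs}$ for each $s>0$. By Jensen's inequality, $a_j\lesssim2^{-kh}$ and $1/a_j\lessapprox2^{kh}$. Consequently,
$$\sigma/a_j\lessapprox\sigma_j,\qquad\mathbb E(A_\lambda/w_\lambda)^s\lessapprox1\ \text{ for each real }s\le r.\tag{5.2}$$

**Step 2: Error on one coefficient.** The variable $\Xi=1+n^{-1/\kappa}\|\xi\|$ is independent of the cascade, and each of its moments is bounded uniformly in $n$. The coefficients $(-1)^{l-1}\binom Ll$, $1\le l\le L$, sum to one. So the Lipschitz bound of Lemma 6.1 and (5.2) give
$$|\widehat A_\lambda-A_\lambda|\lessapprox\rho_j\,\Xi.\tag{5.3}$$
Given $\mathbf x$, the vector $\mathbf y+\sigma\sqrt{l^2-1}\,\xi'$ has the law of $\mathbf x+l\sigma\xi$. The finite difference bound of Lemma 6.1, with $z=\sigma\xi$, then gives
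$$\big|\mathbb E[\widehat A_\lambda\mid\mathbf x]-A_\lambda\big|\lessapprox\rho_j^LA_\lambda^{1-L}.$$
We apply these bounds to $\lambda$ and, if $j<I$, to its halves. If $j=I$, the difference $Y(\lambda)-\mu(\lambda)$ is centred with variance $r\sigma^2$. Using (5.2) and $\mathbb EZ^2<\infty$, we obtain
$$\mathbb E[D_\lambda\mid\mathcal F_j]=0,\qquad\mathbb E[D_\lambda^2\mid\mathcal F_j]\lessapprox w_\lambda^2,\tag{5.4}$$
$$\mathbb E[(\widehat D_\lambda-D_\lambda)^2\mid\mathcal F_j]\lessapprox\rho_j^2,\qquad\big|\mathbb E[\widehat D_\lambda-D_\lambda\mid\mathcal F_j]\big|\lessapprox\rho_j\min\{1,(\rho_j/w_\lambda)^{L-1}\}.\tag{5.5}$$

**Step 3: The selection rule.** Let $\Omega_\lambda$ be the event that $A_{\lambda'}/w_\lambda\notin[n^{-\eta},n^\eta]$ or $|\widehat A_{\lambda'}-A_{\lambda'}|>n^{2\eta}\rho_j/2$. We have $A_{\lambda'}/w_\lambda=(W_{\lambda'}/W_\lambda)(A_{\lambda'}/w_{\lambda'})$. So (5.2), (5.3) and Markov's inequality give
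$$\mathbb P(\Omega_\lambda)\lessapprox n^{-\eta r}\le n^{-K-6}.\tag{5.6}$$
Outside $\Omega_\lambda$,
$$\chi_\lambda=1\ \Rightarrow\ w_\lambda\ge n^\eta\rho_j/2,\qquad\chi_\lambda=0\ \Rightarrow\ w_\lambda\le2n^{4\eta}\sigma_j.\tag{5.7}$$

**Step 4: Summation over one level.** Put
$$e_\lambda=\chi_\lambda\widehat D_\lambda-D_\lambda=\chi_\lambda(\widehat D_\lambda-D_\lambda)-(1-\chi_\lambda)D_\lambda.$$
Fix $1\le j\le I$. Let $\mathcal U\subset\Lambda_j$ be either the set of all left halves or the set of all right halves. Let $\mathcal G$ be generated by $\mathcal F_j$ together with the cascades and the noise inside the intervals of $\Lambda_j\setminus\mathcal U$.

For $\lambda\in\mathcal U$, the indicator $\chi_\lambda$ is $\mathcal G$-measurable; this is the reason for thresholding on the sibling. Given $\mathcal G$, the pairs $(D_\lambda,\widehat D_\lambda)$, $\lambda\in\mathcal U$, are independent and have the same laws as given $\mathcal F_j$. Doob's inequality yields
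$$\mathbb E\sup_t\Big|\sum_{\lambda\in\mathcal U,\ \lambda\subset[0,t]}e_\lambda\Big|^2\le8\sum_{\lambda\in\mathcal U}\mathbb Ee_\lambda^2+2\,\mathbb E\Big(\sum_{\lambda\in\mathcal U}\big|\mathbb E[e_\lambda\mid\mathcal G]\big|\Big)^2.\tag{5.8}$$
By (5.4), (5.5), (5.7) and the choice of $L$,
$$\mathbb E[e_\lambda^2\mid\mathcal G]\lessapprox\chi_\lambda\rho_j^2+(1-\chi_\lambda)w_\lambda^2\lesssim n^{8\eta}\min(w_\lambda,\sigma_j)^2+(\rho_j^2+w_\lambda^2)1_{\Omega_\lambda},$$
$$\big|\mathbb E[e_\lambda\mid\mathcal G]\big|\lessapprox\rho_j\big(n^{-3}+1_{\Omega_\lambda}\big).$$
There are at most $n$ terms, and $\rho_j^4+\mathbb Ew_\lambda^4\lesssim n^K$. By (5.6) and the Cauchy–Schwarz inequality, (5.8) is
$$\lessapprox n^{8\eta}\,\mathbb E\sum_{\lambda\in\Lambda_j}\min(w_\lambda,\sigma_j)^2+n^{-2}.$$

**Step 5: Conclusion.** Let $p\in[0,p^\star]$ attain the maximum in (3.3). Since $\tau(p)+(2-p)h\le0$,
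$$\mathbb E\sum_{\lambda\in\Lambda_j}\min(w_\lambda,\sigma_j)^2\le2^{-j\tau(p)}\sigma_j^{2-p}=\sigma^{2-p}n^{-\tau(p)}2^{(J-j)(\tau(p)+(2-p)h)}\lesssim n^{-2v}.$$
There are only $2I$ families $\mathcal U$. By (5.3), the error on the first sum of (3.2) is $\lessapprox\rho_0\Xi$ uniformly in $t$, and $\rho_0=\varepsilon n^{\eta+h-1/2}\lesssim n^{\eta-v}$. Hence
$$\mathbb E\max_{t\in2^{-I}\mathbb Z\cap[0,1]}|\widehat X_t^\eta-X_t|^2\lessapprox n^{8\eta-2v}.$$
Replacing $X$ by its step approximation costs at most $2^{-I}\,\mathbb E\sum_{\lambda\in\Lambda_I}\mu(\lambda)^2\lesssim n^{-1}$ in squared error. Since $2v<1$, the theorem follows. $\square$

## 5.4 Proof of Theorems 3.4 and 3.5

**Step 1: Another expression for $v$.** For $H\ge1/2$, put $\alpha(H)=(1/2-h)/(H-h)\in(0,1]$. For $0\le p\le p^\star$,
$$\begin{aligned}\alpha(H)\big(2H-d(H)\big)&\ge\alpha(H)\big((2-p)H+\tau(p)\big)\\&=(2-p)(\tfrac12-h)+\alpha(H)\big(\tau(p)+(2-p)h\big)\\&\ge\tau(p)+1-p/2.\end{aligned}$$
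The first inequality is an equality if $H=\tau'(p)$. The second is an equality if $p=p^\star$ or $H=1/2$.

If $\tau'(p^\star)\ge1/2$, both are equalities at $(p,H)=(p^\star,\tau'(p^\star))$. Otherwise, since $\tau'(0)=1-\mathbb E\log_2W>1$, some $p\in(0,p^\star)$ has $\tau'(p)=1/2$, and both are equalities at $(p,1/2)$. This proves (3.4), the value of $H^\star$, and the two explicit expressions for $v$.

**Step 2: The lower bound.** Let $j=\lfloor\alpha(H^\star)J\rfloor\le J$. Then $\sigma_j$ is of exact order $2^{-jH^\star}$. For small $\zeta>0$, set
$$\mathcal C=\big\{\lambda\in\Lambda_j:\ \lambda\subset[0,1/2],\ \ 2^{-j(H^\star+3\zeta)}<w_\lambda<2^{-j(H^\star+\zeta)}\big\}.$$
This family is hidden for $n$ large.

We have $H^\star\in(h,\tau'(0))$. On that interval $d$ is continuous, and $1-d$ is the Cramér rate function, in base $2$, of $-\log_2(W/2)$. Cramér's theorem gives $\mathbb E\operatorname{Card}\mathcal C\ge2^{j(d(H^\star+2\zeta)-o(1))}$. By Proposition 5.3, every estimator satisfies
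$$\mathcal E(\widehat X)^2\ge2^{-j(2H^\star+6\zeta-d(H^\star+2\zeta)+o(1))}.$$
Letting $\zeta\to0$ and using Step 1 proves Theorem 3.4. Since $\eta$ is arbitrary in Theorem 3.3, Theorem 3.5 follows as well. $\square$

# 6 Appendix

## 6.1 Proof of Lemma 2.3

The first expectation equals $2^{-khp_W}\mathbb EZ^{p_W}$, which is finite because $\tau(p_W)>0$.

Looking at the interval of largest weight gives $M_k\ge\widetilde Z\max_{\Lambda_k}w_\lambda$, with $\widetilde Z$ a copy of $Z$. Since $3/(2p_W)<2$, Proposition 2.2 implies
$$\mathbb P(M_k>k^{-2}2^{-kh})\to1.\tag{6.1}$$
The second bound follows.

For the third, a single interval gives the crude estimate $\mathbb EM_l^{-s}\le C^{l+1}$. So we may assume that $k$ is large. Let $i=\lceil\sqrt k\rceil$ and $l=k-i$. The variables $\max_{\nu\in\Lambda_k(\lambda)}\mu(\nu)/w_\lambda$, $\lambda\in\Lambda_i$, are $2^i$ independent copies of $M_l$. Let $\widetilde M$ be the largest of them. Both $\widetilde M$ and the first interval attaining it are independent of $\mathcal F_i$, so $\mathbb EM_k^{-s}\le C^i\,\mathbb E\widetilde M^{-s}$.

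By (6.1), each copy is at most $l^{-2}2^{-lh}$ with probability at most $1/2$. When all of them are that small, we bound $\widetilde M$ from below by the first copy and use the independence of the others. This gives
$$\mathbb E\widetilde M^{-s}\le l^{2s}2^{lhs}+C^{l+1}2^{1-2^i}.$$
The last term tends to zero, and the bound follows. $\square$

## 6.2 Regularity of the smoothed leaders

**Lemma 6.1.** *For all $x,z\in\mathbb R^{\Lambda_J}$, we have $|N_\lambda(x+z)-N_\lambda(x)|\le\|z\|$. If $N_\lambda(x)>0$, then*
$$\Big|\sum_{l=0}^L(-1)^l\binom LlN_\lambda(x+lz)\Big|\le C(\kappa,L)\,\|z\|^LN_\lambda(x)^{1-L}.$$

*Proof.* The partial derivatives of $(b_\nu)\mapsto(\sum b_\nu^{-1})^{-1}$ on the positive orthant are positive, with sum at most one. Each $\|x\|_\nu$ changes by at most $\|z\|$. This gives the first claim, by continuity when a norm vanishes.

For the second, we may assume by homogeneity that $N_\lambda(x)=1$. Then $\sum_\nu\|x\|_\nu^{-1}=1$, so each $\|x\|_\nu\ge1$. Define $c>0$ by $(1+c)^\kappa=3/2$. For complex $s$ with $|s|\,\|z\|\le c$, the binomial formula and Hölder's inequality give
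$$\sum_{e\in\Lambda_J(\nu)}(x_e+sz_e)^\kappa=\|x\|_\nu^\kappa\big(1+\zeta_\nu(s)\big),\qquad|\zeta_\nu(s)|\le1/2.$$
The principal value of $(1+\zeta_\nu)^{-1/\kappa}$ has real part at least $1/2$. Hence
$$F(s)=\Big(\sum_\nu\|x\|_\nu^{-1}\big(1+\zeta_\nu(s)\big)^{-1/\kappa}\Big)^{-1}$$
is holomorphic and bounded by $2$ on that disc. Since $\kappa$ is even, $F(s)=N_\lambda(x+sz)$ for real $s$.

If $\|z\|\le c/(2L)$, Cauchy's estimate gives $|F^{(L)}|\lesssim\|z\|^L$ on $[0,L]$, which bounds the finite difference. Otherwise, the first claim bounds it by a constant times $\|z\|$, and $\|z\|\lesssim\|z\|^L$. $\square$
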